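# Gaussian Process Optimization Near the Maximum: Logarithmic Dimension for Every Prior on Finitely Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Gaussian process (GP) optimizers pay for the effective dimension of the arms they pull, which is usually bounded by the maximum information gain $\gamma_T$. We prove that good arms are nearly low-dimensional whenever the reward function is drawn from a GP on $A$ arms, with any mean and any kernel. With probability $1-\delta$, there is a subspace of feature space of dimension $O(\log A\log\frac1\delta)$ whose distance to every arm is at most $O(\log^4A\log\frac1\delta)$ times that arm's suboptimality gap. The proof rests on a new anti-concentration inequality for polyhedra of small Gaussian measure.

From this we derive an algorithm that uses polylogarithmically many inducing points together with single passes of stochastic gradient descent. Suppose that the prior is known and has variances at most one, and that the noise is Gaussian with known variance $\lambda\le1$. Let $\gamma=1+\gamma_T$. With high probability, the algorithm has regret $\widetilde O(\sqrt{\lambda T\gamma}+\gamma)$, total time $\widetilde O(T+A\gamma)$ and memory $\widetilde O(\gamma)$. For learners that access the kernel by evaluation, this time is worst-case optimal up to logarithmic factors when $\gamma\ll T\ll A$. The hidden logarithmic factors are large, but do not depend on the kernel.

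## 1 Introduction

In GP optimization, a learner repeatedly evaluates a noisy function on one of $A$ arms and competes with the best arm. GP-UCB (Srinivas et al., 2010) has low regret, but maintaining its posterior is expensive. Calandriello et al. (2019) showed that $\widetilde O(d_{\rm eff})$ adaptively sampled inducing points are enough, where $d_{\rm eff}$ is the effective dimension of the arms *actually pulled*. Their algorithm, BKB, works for every kernel.

A no-regret learner mostly pulls good arms, so their result raises a question: **how large is the dimension of the good arms?** For a worst-case function it can be full, since all arms may be tied. We answer the question for a function drawn from the prior. Three lines of work are closest.

**Scalable optimization.** BKB takes $\widetilde O(TAd_{\rm eff}^2)$ time and $\widetilde O(Ad_{\rm eff})$ space. Calandriello et al. (2022) obtain $\widetilde O(T+A\gamma_T^3)$ time by repeating pulls, and incremental updates reduce this to $\widetilde O(T+A\gamma_T^2)$. Both methods also cover worst-case functions of bounded RKHS norm. Both factorize matrices whose side can be of order $\gamma_T$, which may be almost $T$. Fourier features (Mutný and Krause, 2018) require stationarity. Iterative solvers (Gardner et al., 2018; Lin et al., 2023) avoid large factorizations, but were proposed without regret guarantees.

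**Localization near the maximizer.** Scarlett (2018), Iwazaki (2025) and the recent preprint arXiv:2612.11358 improve on $\gamma_T$ for smooth sample paths, such as Matérn paths with $\nu>2$. Grill et al. (2018) count the near-optimal points of Brownian motion. These arguments use properties of particular processes.

**Anti-concentration.** Nazarov (2003) and Chernozhukov et al. (2015) bound the density of a Gaussian maximum. Belloni et al. (2024) and the preprint arXiv:2612.44832 bound the probability of near-ties. For an arbitrary kernel, all $A$ arms may be near-copies of each other, so we bound the dimension of the near-maximizers instead of their number.

### 1.1 Contributions

Our main result, Theorem 1, is that one subspace of logarithmic dimension approximates every arm to within a polylogarithmic multiple of its gap. It needs no smoothness, stationarity, eigenvalue decay or structure on the input space.

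Therefore a few inducing points remove almost all the dynamic range from the optimization problem. What remains has to be estimated only to inverse-polylogarithmic relative accuracy, which stochastic gradient descent (SGD) does cheaply. For every kernel, this gives time and memory *linear* in $\gamma_T$ (Theorem 4).

The same fact lets us replace $\gamma_T$, for our algorithm and for GP-UCB, by a quantity that measures only the cost of improving precision by a polylogarithmic factor (Theorems 4 and 6). All our guarantees are over the draw of the function from the prior.

## 2 Background

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\Pi_V$ for the orthogonal projection on $V$, and $\lambda_i(\mathbf K)$ for eigenvalues in decreasing order. The letters $c,C$ denote positive absolute constants. For $\delta\in(0,1/2]$, let $\ell=\log(2AT/(\lambda\delta))$. The notation $\widetilde O$ hides a factor $C\ell^C$.

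**Optimization under bandit feedback.** The arm set $\mathcal A$ has size $A\ge2$. The reward function is $f\sim{\rm GP}(\mu,k)$, where $\mu$ is arbitrary and $k(x,x)\le1$. We write
$$f(x)=\mu(x)+\langle\theta,\phi(x)\rangle,\qquad \theta\sim\mathcal N(0,I_A),\qquad\langle\phi(x),\phi(x')\rangle=k(x,x').$$
Pulling $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\lambda)$ noise, with $\lambda\in(0,1]$ known. Let $x_\star$ maximize $f$. The gap of an arm is $\Delta(x)=f(x_\star)-f(x)$, and the regret is $R_T=\sum_{t\le T}\Delta(x_t)$.

An arithmetic operation, a random draw, or an evaluation of $\mu$ or $k$ takes unit time. Memory is counted in real numbers.

**Measures of dimension.** Let $\mathbf K_D$ be the kernel matrix of a sequence $D$ of arms, and $\mathbf K_T$ that of the pulled arms. Then
$$\gamma_T=\max_{D\in\mathcal A^T}\log\det(I+\mathbf K_D/\lambda),\qquad d_{\rm eff}={\rm Tr}\big(\mathbf K_T(\mathbf K_T+\lambda I)^{-1}\big).$$
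For $X\subseteq\mathcal A$, let $\dim(X,\varepsilon)$ be the least dimension of a linear subspace within distance $\varepsilon$ of every $\phi(x)$, $x\in X$.

The tail sum $\sum_{i>j}\lambda_i(\mathbf K_D)$ is the least total squared distance from the features of $D$ to a $j$-dimensional subspace. So for any sequence $D$ of length $n$ and any $\alpha>0$,
$$\log\det(I+\mathbf K_D/\alpha)\le\dim(D,\varepsilon)\log(1+n/\alpha)+n\varepsilon^2/\alpha.\tag{1}$$

**Inducing points.** For a dictionary $S\subseteq\mathcal A$ and a scale $\tau>0$, define interpolation weights and a normalized residual kernel by
$$w(x)=(\mathbf K_S+\tau^2I)^{-1}\mathbf k_S(x),\qquad \bar k(x,x')=\frac{k(x,x')-\mathbf k_S(x)^\top w(x')}{\tau^2},$$
where $\mathbf k_S(x)=(k(x',x))_{x'\in S}$.

The routine ${\rm Greedy}(Y,\tau)$ starts from $S=\emptyset$, scans $Y$ once, and adds $x$ whenever $\bar k(x,x)>1$. It is a regularized form of the rule of Csató and Opper (2002). Its output satisfies
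$$\bar k(x,x)\le1\ \text{ on }Y,\qquad \dim(Y,\tau)\le|S|\le3\dim(Y,\tau/2)\log(1+A/\tau^2).\tag{2}$$
To see this, note that residual variances only decrease, and that adding $x$ brings $\bar k(x,x)$ below one. Also $\tau^2\bar k(x,x)$ is at least the squared distance from $\phi(x)$ to the span of $\phi(S)$. Finally, each addition multiplies $\det(I+\mathbf K_S/\tau^2)$ by $1+\bar k(x,x)>2$. The upper bound then follows from (1), since $\log2-\frac14>\frac13$.

## 3 The Dimension of Near-Optimal Arms

**Theorem 1.** *For every GP on $A$ arms and every $\delta\in(0,1/2]$, let*
$$m=\lceil C\log A\,\log(1/\delta)\rceil,\qquad L=C\log^4A\,\log(1/\delta).$$
*With probability at least $1-\delta$, there is a subspace $W$ of dimension at most $m$ such that*
$${\rm dist}(\phi(x),W)\le L\,\Delta(x)\qquad\text{for all }x\in\mathcal A.$$

The same subspace serves all scales. Since $\mu$ is arbitrary, the theorem also covers any fixed function perturbed by $\varrho$ times a GP sample, with $L/\varrho$ in place of $L$.

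The tail-sum formula and (2) give two immediate consequences.

**Corollary 2.** *On the event of Theorem 1:*

*(a) Every sequence $x_1,\dots,x_T$, however it is chosen, satisfies*
$$\sum_{i>m}\lambda_i(\mathbf K_T)\le L^2\sum_t\Delta(x_t)^2,\qquad d_{\rm eff}\le m+\frac{L^2}{\lambda}\sum_t\Delta(x_t)^2.$$

*(b) For every $\varepsilon>0$ and $Y\subseteq\{\Delta\le\varepsilon\}$, ${\rm Greedy}(Y,2L\varepsilon)$ selects $O(m\log(1+A/\varepsilon^2))$ inducing points.*

The usual analysis shows that a small effective dimension implies small regret. Part (a) is a converse for squared gaps, and it applies to every algorithm, including BKB.

**The dimension is nearly optimal.** Let $L$ be an integer. Take the grid of step $h=1/(2L)$ in $[-1,1]^D$ and $f(x)=\langle\theta,x\rangle-|x|^2/2$. (Rescaling $f$ so that $k\le1$ does not affect the conclusion.) If $|\theta_i|<1$, then a neighbor of $x_\star$ along axis $i$ has gap at most $h^2/2$. Since $W$ contains $\phi(x_\star)$, it passes within $1/4$ of the $i$-th unit vector. With probability $1-e^{-cD}$ this holds for half of the axes, so $\dim W\ge cD=c\log A/\log(4L+1)$.

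### 3.1 Sketch of the proof

Conditioning on $x_\star$ restricts $\theta$ to a polyhedron and reveals only $\log A$ nats on average. This can shrink the variance of $\theta$ substantially in only $O(\log A)$ directions, and these directions form $W$.

After the conditioning, each gap is a nonnegative log-concave variable, so its mean is at least its standard deviation. This proves the theorem with conditional *mean* gaps in place of actual gaps.

The difficulty is to show that all actual gaps are simultaneously not much smaller than their means. Nazarov's inequality bounds the absolute mass near the boundary of a polyhedron. We need a bound relative to the mass of the polyhedron, which may be tiny. Let $G$ be the standard Gaussian measure, in any dimension.

**Theorem 3.** *Let $P$ be a polyhedron defined by at most $N$ inequalities, with $G(P)\ge e^{-B}$, where $N,B\ge1$. Let $z$ be the mean of $G$ conditioned on $P$, and let $b=\log(4N)$. Then*
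$$G\big(uz+(1-u)P\big)\ge\tfrac12G(P)\qquad\text{for }u=\frac{c}{Bb^2(b+\log B)}.$$

Theorem 3 gives success probability one half. The failure region is again a union of polyhedra, so we can recurse $O(\log\frac1\delta)$ times. Appendix A has the full proofs.

## 4 Deflated Kernel Bandits

### 4.1 The algorithm

The deflated kernel bandit (DKB) algorithm works in phases. In each phase, a small dictionary predicts the plausible arms to accuracy $\widetilde O(\tau)$. SGD on the residual kernel improves that accuracy by a polylogarithmic factor. The surviving arms are then compressed into a new dictionary, and everything else is discarded.

Take $m$ and $L$ from Theorem 1 at confidence $\delta/2$, and set
$$s=\lceil3m\log(1+4AT/\lambda)\rceil,\quad\beta=C\sqrt{s\ell},\quad\eta=\frac1{s(160\beta L)^2},\quad p=\lceil C\ell/\eta^2\rceil.$$
Given arms $x_1,\dots,x_n$ and labels $y\in\mathbb R^n$, one SGD pass computes
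$$\alpha_t=\eta\Big(y_t-\sum_{i<t}\alpha_i\bar k(x_i,x_t)\Big),\qquad F_y(x)=\sum_{t\le n}\alpha_t\bar k(x_t,x).$$

**Algorithm 1 (DKB).** Start with an empty dictionary $S$ and an empty value vector $v$. Run the following phase for $\tau=1,\frac12,\frac14,\dots$, and stop as soon as $T$ pulls have been made.

1. **Screen.** Let $h(x)=\mu(x)+w(x)^\top v$ and $Z=\{x:\bar k(x,x)\le1\}$. Set
$$X=\{x\in Z:h(x)\ge\max\nolimits_Zh-4\beta\tau\}.$$
2. **Estimate.** Set $U=X$. For $n=1,2,4,\dots$, perform $\lceil C\ell\rceil$ rounds of the following, until $U$ is empty.
   - Draw $x_1,\dots,x_n$ independently and uniformly from $U$. Pull each $q=\lceil\lambda/\tau^2\rceil$ times. Let the *measurement* $o_t$ be the average reward minus $h(x_t)$.
   - Run SGD on the labels $o$, and on $p$ fresh standard Gaussian label vectors $g_1,\dots,g_p$.
   - Remove from $U$ every $x$ that passes the test
$$\bar k(x,x)-\frac2{\eta p}\sum_{i\le p}F_{g_i}(x)^2\le15\eta,\tag{3}$$
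and give it the estimate $\hat f(x)=h(x)+F_o(x)$.
3. **Compress.** Let $\varepsilon=10\beta\tau\sqrt\eta$ and $Y=\{x\in X:\hat f(x)\ge\max_X\hat f-2\varepsilon\}$. Set $S={\rm Greedy}(Y,\tau/2)$ and $v=(\hat f-\mu)|_S$.

Test (3) protects against variance starvation. It measures the error of the SGD predictor itself, so an arm that SGD has not yet learned stays in $U$. Gaussian probes of this kind are used by Spielman and Srivastava (2011). Combining a low-rank factorization with an iterative solver is also familiar (Gardner et al., 2018). Theorem 1 is what makes a polylogarithmic rank sufficient here.

### 4.2 Complexity and regret analysis

Define the *refinement dimension*
$$d_{\rm ref}(m,\rho)=\max\{\dim(X,\varepsilon/\rho):X\subseteq\mathcal A,\ \varepsilon>0,\ \dim(X,\varepsilon)\le m\}.$$
It is the largest dimension that appears when a nearly $m$-dimensional set is examined at $\rho$ times finer precision. We write $d_{\rm ref}$ for its value at $\rho=8\beta L/\sqrt\eta=\widetilde O(1)$.

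**Theorem 4.** *In the setting of Section 2, let $d=1+\min\{\gamma_T,d_{\rm ref}\}$. With probability at least $1-\delta$, DKB keeps at most $s=O(\ell^3)$ inducing points, runs in $\widetilde O(T+Ad)$ time and $\widetilde O(d)$ memory, and has regret*
$$R_T=\widetilde O\big(\sqrt{\lambda Td}+d\big).$$

DKB does not need to know $d$. Its SGD expansions have $\widetilde O(d)$ terms, but the only matrices it inverts have side at most $s$. Apart from the pulls, its cost is at most that of reading $\widetilde O(1+\gamma_T)$ columns of the kernel matrix. When $A$, $T$ and $\gamma_T$ are comparable, this is quadratic time and linear memory, up to logarithmic factors.

A hidden-cluster instance, as used for kernel regression by Fernandez et al. (2019), shows that the product $A\gamma_T$ cannot be avoided.

**Proposition 5.** *Let $n\ge C$ be even, $A\ge2n$ and $T\le cA$. Consider any learner that accesses $k$ only through at most $cAn$ evaluations. There is a zero-mean prior with $\gamma_T\le3n\log(1+T/\lambda)$ under which $R_T\ge T/\sqrt{2\log n}$ with probability at least $c$.*

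### 4.3 Consequences for GP-UCB

Let $\mu_t$ and $\sigma_t$ be the exact posterior mean and standard deviation.

**Theorem 6.** *Let $x_t$ maximize $\mu_{t-1}+\sqrt{2\ell}\,\sigma_{t-1}$, and let $d'=1+d_{\rm ref}$. In the setting of Section 2, with probability at least $1-\delta$,*
$$d_{\rm eff}\le\log\det(I+\mathbf K_T/\lambda)=\widetilde O(d'),\qquad R_T=\widetilde O(\sqrt{\lambda Td'}+d').$$

The refinement dimension is a deterministic property of the kernel, and it behaves well under sums and changes of input.

**Proposition 7.** *Let $\kappa$ be a stationary kernel on $\mathbb R^D$ whose spectral density is within constant factors of $(1+|\omega|)^{-2\nu-D}$, with $\nu>0$. Let*
$$k(x,x')=\sum_{i=1}^Nc_i\,\kappa(g_i(x),g_i(x')),$$
*with weights $c_i\ge0$ and arbitrary maps $g_i:\mathcal A\to[0,1]^D$. Then for $m,\rho\ge1$,*
$$d_{\rm ref}(m,\rho)\le C_\kappa Nm(\rho\sqrt N)^{D/\nu}.$$

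This class includes additive Matérn models and Matérn kernels on fixed learned features. For fixed $\kappa$ and $N$, and any prior mean, DKB then has regret $\sqrt T$ and total time $T+A$, up to powers of $\ell$ that depend on $D/\nu$.

## 5 Discussion

**The role of the prior.** Theorem 1 fails for worst-case functions, as $f=0$ with the identity kernel shows. Our guarantees therefore complement the frequentist guarantee of BKB. DKB also needs the correct prior, and we do not claim that its regret is optimal for each individual prior.

**Logarithmic factors.** The powers of $\ell$ in Theorem 4 are large. It is a complexity result, and the stated parameters are not practical. The best value of $L$ in Theorem 1 remains open.

**Infinite arm sets.** Theorem 1 applies to any finite discretization, at a cost polylogarithmic in its size. The running time of DKB remains linear in that size.

## Appendix A: Proofs of Theorems 1 and 3

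We use four standard facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** The standard deviation of a nonnegative log-concave random variable is at most its mean (Karlin et al., 1961).
- **(F3)** The quadratic Wasserstein distance satisfies $W_2^2(\pi,G)\le2\,{\rm KL}(\pi\|G)$ for every law $\pi$ (Talagrand, 1996).
- **(F4)** Let $p(\theta)$ be the projection of $\theta$ on a nonempty polyhedron, and let $V(\theta)$ be the span of the normals of the constraints active at $p(\theta)$. Then $\nu(\theta)=\theta-p(\theta)$ lies in $V(\theta)$, is Lipschitz, and has Jacobian $\Pi_{V(\theta)}$ almost everywhere (see Tibshirani and Taylor, 2012).

### A.1 Two lemmas

**Lemma 8.** *Let $P$ be a polyhedron with $G(P)\ge e^{-B}$. Let $z$ and $\Sigma$ be the mean and covariance of $G$ conditioned on $P$, and let $e_i$ be the eigenvalues of $\Sigma$. Then*
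$$|z|^2+\sum_i(e_i-1-\log e_i)\le2B.\tag{4}$$
*Moreover, there is a subspace $W_P$ of dimension at most $4B$ such that every affine function $a$ that is nonnegative on $P$ satisfies*
$$\tfrac12\,{\rm dist}(\nabla a,W_P)\le|\Sigma^{1/2}\nabla a|\le a(z).\tag{5}$$

*Proof.* The conditioned law has divergence $-\log G(P)\le B$ from $G$. A Gaussian maximizes entropy for a given covariance, so ${\rm KL}(\mathcal N(z,\Sigma)\|G)\le B$ as well. This is (4).

Every term in (4) is nonnegative, and an eigenvalue below $1/4$ contributes more than $1/2$. Let $W_P$ be spanned by the eigenvectors of these eigenvalues. This gives the dimension bound and the first inequality in (5). The second follows from (F1) and (F2). ∎

The next lemma uses the self-bounding argument by which Bellec and Zhang (2021) control the sparsity of the Lasso.

**Lemma 9.** *In (F4), suppose that there are at most $N$ constraints. Let $b=\log(4N)$, $\theta\sim G$ and $\bar n=\mathbb E\dim V(\theta)$. Then*
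$$\mathbb E\langle\theta,\nu\rangle=\bar n\le6b\,\mathbb E|\nu|^2+1,\qquad\mathbb E|\Pi_{V(\theta)}\theta|^2\le4b\bar n+2.$$

*Proof.* The equality is Gaussian integration by parts.

At most $N^j$ subspaces of dimension $j$ are spanned by normals. Each fixed one satisfies $\mathbb E\exp(|\Pi_V\theta|^2/4)=2^{j/2}$. Therefore
$$\mathbb E\exp\big(|\Pi_{V(\theta)}\theta|^2/4-b\dim V(\theta)\big)\le\sum_{j\ge0}(\sqrt2/4)^j<e^{1/2}.$$
Jensen's inequality gives the last claim.

Since $\nu\in V(\theta)$, Cauchy–Schwarz gives $\bar n^2\le(4b\bar n+2)\,\mathbb E|\nu|^2$. If $\bar n\ge1$, this implies $\bar n\le6b\,\mathbb E|\nu|^2$. ∎

### A.2 Proof of Theorem 3

Write $P=\{\theta:a_i(\theta)\ge0\ \forall i\}$ with $a_i$ affine. For $0\le u<1$, let
$$P(u)=uz+(1-u)P=\{\theta:a_i(\theta)\ge u\,a_i(z)\ \forall i\}.$$

**Step 1: the shrunken polyhedron stays close to a Gaussian point.** Let $D(u)=\mathbb E\,{\rm dist}(\theta,P(u))^2$. This function is nondecreasing, and (F3) gives $D(0)\le2B$.

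Let $p$ be the projection of $\theta$ on $P(u)$, and let $\nu=\theta-p$. For $u<u'\le1/2$, put $t=(u'-u)/(1-u)$. Then $p-t(p-z)\in P(u')$, so
$$D(u')\le D(u)+2t\,\mathbb E\langle\nu,p-z\rangle+t^2\,\mathbb E|p-z|^2.$$
Since $z\in P(u)$, both $|\nu|$ and $|p-z|$ are at most $|\theta-z|$. Hence $D$ is Lipschitz on $[0,1/2]$. By (4),
$$\langle\nu,p-z\rangle=\langle\nu,\theta\rangle-|\nu|^2-\langle\nu,z\rangle\le\langle\nu,\theta\rangle+|z|^2/4\le\langle\nu,\theta\rangle+B/2.$$
Lemma 9 now gives, almost everywhere on $[0,1/2]$,
$$D'\le4(6bD+1+B/2)\le24b(D+B).$$
Set $u_0=1/(24b)$. Grönwall's inequality yields $D(u_0)\le(3e-1)B\le8B$.

**Step 2: from distance to measure.** Apply Lemma 9 to $P(u_0)$. Since $\Pi_{V(\theta)}p=\Pi_{V(\theta)}\theta-\nu$, we obtain
$$\mathbb E\dim V(\theta)\le CbB,\qquad\mathbb E|\Pi_{V(\theta)}p|^2\le Cb^2B.$$
By Markov's inequality, there are $j_0=O(bB)$ and $R=O(b\sqrt B)$ such that, with probability at least $1/2$, both $\dim V(\theta)\le j_0$ and $|\Pi_{V(\theta)}p|\le R$.

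There are at most $e^{bj_0}$ possible subspaces of such dimension. Also, $p$ and $\theta$ have the same component in $V(\theta)^\perp$. So for some fixed $V$ of dimension $j\le j_0$, the set
$$\mathcal Y=\{y\in V^\perp:\ y+v\in P(u_0)\text{ for some }v\in V,\ |v|\le R\}$$
has Gaussian measure at least $e^{-bj_0}/2$ in $V^\perp$.

We now thicken $\mathcal Y$ along $V$. Let $E$ be the centered ellipsoid whose axes are the eigenvectors of $\Sigma$, with semiaxes $\min(1,e_i)^{1/2}$. By (5),
$$P(u_0)+\tfrac{u_0}2E\subseteq P(u_0/2).$$
By (4), the sum of any $j$ of the numbers $-\log\min(1,e_i)$ is at most $2B+j$. Eigenvalue interlacing then shows that the $j$-dimensional volume of $E\cap V$ is at least $e^{-B-j/2}$ times that of the unit ball. The unit ball has volume at least $(2/\sqrt j)^j$.

Consequently, for each $y\in\mathcal Y$, the section $\{v\in V:y+v\in P(u_0/2)\}$ has Gaussian measure at least
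$$(2\pi)^{-j/2}e^{-(R+1)^2/2}\,(u_0/\sqrt j)^j\,e^{-B-j/2}.$$
(For $j=0$ the section has measure one.) Fubini's theorem gives
$$\log G(P(u_0/2))\ge-CbB(b+\log B).$$

**Step 3: interpolation.** The set $\{(\theta,u):\theta\in P(u)\}$ is convex, so $\log G(P(u))$ is concave in $u$ by (F1). For $u\le u_0/2$,
$$\log\frac{G(P(u))}{G(P)}\ge\frac{2u}{u_0}\log\frac{G(P(u_0/2))}{G(P)}\ge-Cu\,b^2B(b+\log B).$$
For the stated $u$, with $c$ small enough, this is at least $-\log2$. ∎

### A.3 Proof of Theorem 1

Let $r=\lceil\log_2(2/\delta)\rceil$. If $r>A$, take $W=\mathbb R^A$. Otherwise set $B=\log(2(2A)^r/\delta)$, and take $u$ from Theorem 3 with $N=2A$. Then
$$B=O(r\log A),\qquad1/u=O(r\log^4A).$$

Merge arms that have the same mean and the same feature vector. The cells $\{\theta:x\text{ maximizes }f\}$ then partition the space, up to null sets. They are the roots of a forest of polyhedra, built as follows.

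Call a node *light* if its measure is less than $e^{-B}$, and *heavy* otherwise. Only heavy nodes of depth less than $r$ have children. For such a node $P$, with conditional mean $z$, discard the constant constraints. The remaining ones are positive at the interior point $z$. Normalize them so that $a_i(z)=1$, and remove duplicates. The children of $P$ are
$$P_i=\{\theta:\ 0\le a_i(\theta)\le u,\quad a_j(\theta)\ge a_i(\theta)\ \ \forall j\ne i\}.$$
Up to null sets, they partition $P\setminus P(u)$. Each has at most one more constraint than $P$, so every node has at most $2A$ constraints. By Theorem 3, the children together carry at most half the mass of $P$.

The nodes at depth $r$ thus have total mass at most $2^{-r}\le\delta/2$. There are at most $(2A)^r$ nodes of smaller depth, so the light ones among them have total mass at most $\delta/2$. With probability at least $1-\delta$, therefore, $\theta\in P(u)$ for some heavy node $P$.

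The maximizer $x_\star$ is constant on $P$. So for each arm $x$, the affine function $a=f(x_\star)-f(x)$ of $\theta$ is nonnegative on $P$. Write $\theta=uz+(1-u)\theta'$ with $\theta'\in P$. By (5),
$$\Delta(x)=a(\theta)\ge u\,a(z)\ge\tfrac u2\,{\rm dist}\big(\phi(x_\star)-\phi(x),W_P\big).$$
Take $W=W_P+{\rm span}\,\phi(x_\star)$. Its dimension is at most $4B+1$, and the factor is $2/u$. ∎

## Appendix B: Proof of Theorem 4

Let $J=\lceil\log_4(T/\lambda)\rceil$. At scale $\tau=2^{-J}$, a single measurement exhausts the horizon. So there are at most $J+1=O(\ell)$ phases, and all have $\tau^{-2}\le4T/\lambda$. For the probability estimates we let each of these phases run to completion, since the horizon only truncates the run.

### B.1 One pass of SGD

Fix a phase and define
$$\psi(x)=\Big(\frac{\phi(x)-\sum_{x'\in S}w_{x'}(x)\phi(x')}{\tau},\ w(x)\Big),\qquad\vartheta=\Big(\theta,\ \frac{(f-\mu)|_S-v}\tau\Big).$$
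Direct expansion gives
$$\langle\psi(x),\psi(x')\rangle=\bar k(x,x'),\qquad f(x)-h(x)=\tau\langle\vartheta,\psi(x)\rangle.\tag{6}$$
The map $\phi(x)\mapsto\tau\psi(x)$ is a linear contraction. Indeed, it projects $(\phi(x),0)$ orthogonally to the vectors $(\phi(x'),-\tau\mathbf e_{x'})$, $x'\in S$, where the $\mathbf e_{x'}$ are the coordinate vectors of $\mathbb R^S$. On $X$ we have $|\psi|\le1$.

Fix a round and an arm $x\in U$, and write $\psi_t=\psi(x_t)$. Define, backwards in $t$,
$$r_n=\psi(x),\qquad a_t=\eta\langle\psi_t,r_t\rangle,\qquad r_{t-1}=r_t-a_t\psi_t.$$
The SGD iterate $\omega_t=\sum_{i\le t}\alpha_i\psi_i$ satisfies $\omega_t=(I-\eta\psi_t\psi_t^\top)\omega_{t-1}+\eta y_t\psi_t$. Hence $\langle\omega_t,r_t\rangle=\langle\omega_{t-1},r_{t-1}\rangle+a_ty_t$, and so $F_y(x)=\sum_ta_ty_t$. It follows that
$$f(x)-h(x)-F_o(x)=\tau\langle\vartheta,r_0\rangle-\sum_ta_t\xi_t,\tag{7}$$
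where the averaged noises $\xi_t$ are independent centered Gaussians of variance $\lambda/q\le\tau^2$.

Expanding $|r_{t-1}|^2$ and summing over $t$ gives
$$|r_0|^2=\bar k(x,x)-\frac2\eta|a|^2+\sum_ta_t^2|\psi_t|^2.\tag{8}$$
The left side is nonnegative, so $(2/\eta-1)|a|^2\le1$, and hence $|a|^2\le\eta$.

**The test is accurate.** Given the sampled arms, the values $F_{g_i}(x)$ are independent $\mathcal N(0,|a|^2)$. Their mean square lies in $(1\pm\eta)|a|^2$, except with probability $2e^{-p\eta^2/8}$. By (8), the left side of (3) is then within $3\eta$ of $|r_0|^2$. In that case the test passes if $|r_0|^2\le12\eta$, and it passes only if $|r_0|^2\le18\eta$.

**Most arms pass.** Let $H$ be the average of $\psi\psi^\top$ over $U$. In reverse time,
$$r_{t-1}=(I-\eta H)r_t+\eta(H-\psi_t\psi_t^\top)r_t.$$
The last terms are martingale differences, with second moments at most $\mathbb E a_t^2$. Since $I-\eta H$ is a contraction,
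$$\mathbb E|r_0|^2\le|(I-\eta H)^n\psi(x)|^2+\eta.$$

Let $d_\tau=\max\{1,\dim(X,\tau\sqrt\eta)\}$, which is at most $A$. Because $\phi\mapsto\tau\psi$ is a contraction, the eigenvalues of $H$ after the first $d_\tau$ sum to at most $\eta$. Also $y(1-\eta y)^{2n}\le1/(\eta n)$ for $y\in[0,1]$. So when $n\ge d_\tau/\eta^2$,
$$\frac1{|U|}\sum_{x\in U}\mathbb E|r_0(x)|^2\le{\rm Tr}\big(H(I-\eta H)^{2n}\big)+\eta\le3\eta.$$
By Markov's inequality, the expected fraction of $U$ that remains is at most $1/4+2e^{-p\eta^2/8}\le1/2$.

At the first such $n$, the set $U$ therefore becomes empty, except with probability $A2^{-C\ell}$. Take a union bound over the phases, the $O(\ell^2)$ rounds up to that point, and the arms. With probability at least $1-\delta/4$, all tests are accurate, and every phase uses $O(\ell^2)$ rounds and $\widetilde O(d_\tau)$ measurements.

### B.2 Handling adaptivity

The sets $S$ and $X$ depend on $\theta$, but they have short descriptions. There are at most $(A+1)^s$ dictionaries of size at most $s$. Given $S$ and $\tau$, the set $X$ has the form
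$$\{x\in Z:\mu(x)+w(x)^\top v\ge t\}.$$
It is determined by the position of $(v,t)$ relative to at most $A$ hyperplanes, in dimension at most $s+1$. This leaves at most $(A+1)^{s+1}$ possibilities for $X$.

Draw the random seed of every phase in advance, independently of $\theta$. The samples and tests of a phase are functions of $(\tau,S,X)$ and its seed, and do not use rewards. Thus, for a fixed triple, both $\psi(x)$ and the vector $r_0(x)$ of the round that removes $x$ are independent of $\theta$.

Take a union bound over all triples with $|S|\le s$ and all arms. Since $\beta=C\sqrt{s\ell}$, with probability at least $1-\delta/8$,
$$|\langle\theta,y\rangle|\le\beta|y|\quad\text{for the first block }y\text{ of each of these vectors.}\tag{9}$$

The noise in a phase is fresh. So with probability at least $1-\delta/8$, every estimate produced also satisfies $|\sum_ta_t\xi_t|\le\beta\tau\sqrt\eta$. From now on we assume these events, the event of B.1 and the event of Theorem 1. Together they have probability at least $1-\delta$.

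### B.3 The dictionary stays small

We show by induction that every phase starts with
$$|S|\le s,\qquad x_\star\in Z,\qquad|(f-\mu)|_S-v|\le\tau.\tag{10}$$
This holds initially because $k(x,x)\le1$.

Under (10), the second block of $\vartheta$ has norm at most one. Then (6) and (9) give $|f-h|\le2\beta\tau$ on $Z$. Consequently,
$$x_\star\in X,\qquad\Delta\le8\beta\tau\ \text{ on }X.\tag{11}$$
By (7), every $x\in X$ satisfies
$$|\hat f(x)-f(x)|\le2\beta\tau\sqrt{18\eta}+\beta\tau\sqrt\eta\le\varepsilon=\frac{\tau}{16L\sqrt s}.$$
Thus $x_\star\in Y$, and $\Delta\le4\varepsilon$ on $Y$. Theorem 1 gives $\dim(Y,\tau/4)\le m$.

If another phase follows, then (2) shows that its dictionary has size at most $s$, and that its set $Z$ contains $Y$. The new value vector has error at most $\sqrt s\,\varepsilon\le\tau/2$. This proves (10).

### B.4 Regret, time and memory

Let $M$ be the number of measurements started in a phase, and let $\zeta=\tau\sqrt\eta$. We know that $M=\widetilde O(d_\tau)$ and $M\le T/q+1$. We bound $M$ in two ways.

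First, (11) and Theorem 1 give $\dim(X,8\beta L\tau)\le m$. Hence $\dim(X,\zeta)\le d_{\rm ref}$.

Second, let $q'=\lceil\lambda/\zeta^2\rceil\le2q/\eta$ and $j=\min\{\dim(X,\zeta),\lfloor T/q'\rfloor\}$. Take the first $j$ arms selected by ${\rm Greedy}(X,\zeta)$, and repeat each $q'$ times. This sequence $D$ has length at most $T$, and $\log\det(I+\mathbf K_D/\lambda)\ge j\log2$. Hence $j\le2\gamma_T$, which gives $M=\widetilde O(1+\gamma_T)$.

Altogether, $M=\widetilde O(\min\{d,A\})$. By (11), the regret of the phase is at most
$$8\beta\tau\min\{T,\ M(1+\lambda/\tau^2)\}\le8\beta\big(M+\sqrt{\lambda TM}\big).$$
Summing over the $O(\ell)$ phases gives the regret bound.

For the implementation, store $S$, $v$ and $(\mathbf K_S+\tau^2I)^{-1}$. Also store the sampled arms and the $p+1$ coefficient vectors of each round of the current phase. This takes $\widetilde O(M)$ memory. An evaluation of $\bar k$ costs $\widetilde O(1)$, so the SGD passes cost $\widetilde O(M^2)$.

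From the stored data, one can recompute any arm's estimate, and its membership in $X$, $U$ or $Y$, in $\widetilde O(M)$ time. Each maximum and each call to Greedy takes one scan of the arms. Sampling from $U$ takes two scans, one to count its members and one to retrieve the sampled indices.

A round interrupted by the horizon runs no SGD, and its size is one or at most twice that of the preceding round. So there are $\widetilde O(1)$ scans in all, each costing $\widetilde O(Ad)$. Adding the $T$ pulls completes the proof. ∎

## Appendix C: Remaining Proofs

### C.1 Proof of Proposition 5

Independently, make each arm *isolated* with probability $n/A$, and otherwise put it in one of $n$ clusters chosen uniformly. Let $k(x,x')=1$ if $x=x'$ or the two arms share a cluster, and $0$ otherwise. Clusters and isolated arms then have independent standard Gaussian values.

Call an arm *examined* if it is pulled, or if its kernel value is queried with $n/2$ other arms. With $Q$ queries, at most $T+4Q/n$ arms are examined. Let $\pi_x$ be the probability that $x$ is examined, given that it is isolated.

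Move an isolated $x$ to a uniform cluster, keeping everything else fixed. The run is unchanged until $x$ is examined, unless one of at most $n/2$ compared arms lies in that cluster. This exception has probability at most $1/2$. Since $x$ is clustered with probability at least $1/2$, it is examined with probability at least $\pi_x/4$. Therefore $\sum_x\pi_x\le4(T+4Q/n)$.

Choose $u$ with $\mathbb P(\mathcal N(0,1)\ge u)=1/n$, so that $1\le u\le\sqrt{2\log n}$. Whether an isolated arm is ever pulled is independent of its value. So the learner pulls an isolated arm of value at least $u$ with probability at most
$$\sum_x\frac nA\cdot\frac{\pi_x}{n}\le\frac{4(T+4Q/n)}A.$$

With probability at least an absolute constant $c_0$, all clusters have value below $u$ and some isolated arm has value above $u+1/u$. For small $c$, the displayed probability is at most $c_0/3$. For large $n$, the rank of the kernel exceeds $3n$ with probability at most $c_0/3$.

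So with probability at least $c_0/3$, the rank is at most $3n$ and $R_T\ge T/u$. By averaging, some fixed kernel of rank at most $3n$ has the required property. ∎

### C.2 Proof of Theorem 6

With probability at least $1-\delta/2$, we have $|f(x)-\mu_{t-1}(x)|\le\sqrt{2\ell}\,\sigma_{t-1}(x)$ for all $x$ and $t$. Then $\Delta(x_t)\le2\sqrt{2\ell}\,\sigma_{t-1}(x_t)$. Assume also the event of Theorem 1.

For dyadic $\varepsilon$, let $D$ be the subsequence of pulls with $\sigma_{t-1}(x_t)\in(\varepsilon,2\varepsilon]$. Theorem 1 gives $\dim(D,4\sqrt{2\ell}L\varepsilon)\le m$. Hence $\dim(D,\varepsilon/2)\le d_{\rm ref}$.

Let $\alpha=\max(\lambda,\varepsilon^2)$. Dropping observations and increasing the noise can only increase posterior variances. With (1), this gives
$$|D|\log(1+\varepsilon^2/\alpha)\le\log\det(I+\mathbf K_D/\alpha)\le d_{\rm ref}\log(1+T/\lambda)+\frac{|D|\varepsilon^2}{4\alpha}.$$
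Since $\log(1+y)\ge y\log2$ on $[0,1]$,
$$|D|\le3d_{\rm ref}\log(1+T/\lambda)\max(1,\lambda/\varepsilon^2).$$

These pulls contribute $\widetilde O(d_{\rm ref})$ to $\log\det(I+\mathbf K_T/\lambda)=\sum_t\log(1+\sigma_{t-1}^2(x_t)/\lambda)$. Using also $|D|\le T$, they contribute $\widetilde O(\sqrt{\lambda Td_{\rm ref}}+d_{\rm ref})$ to the regret.

The pulls with $\sigma_{t-1}(x_t)\le\sqrt{\lambda/T}$ contribute at most $1$ to the log-determinant and $2\sqrt{2\ell\lambda T}$ to the regret. All other pulls fall in $O(\ell)$ dyadic classes. Finally, $y/(1+y)\le\log(1+y)$ gives the bound on $d_{\rm eff}$. ∎

### C.3 Proof of Proposition 7

The quantity $\dim(X,\varepsilon)$ does not depend on the choice of feature map. In this proof, constants may depend on $\kappa$.

**A single kernel.** Let $X\subseteq[0,1]^D$ be finite, with $\dim(X,\varepsilon)\le m$ for the kernel $\kappa$. For $r\le1$, the kernel matrix of any $r$-separated set has least eigenvalue at least $c_1r^{2\nu}$ (Wendland, 2005, Theorem 12.3). So an $r$-separated subset of $X$ of size $n$ satisfies
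$$(n-m)c_1r^{2\nu}\le n\varepsilon^2.$$
Take $r=\min\{1,(2\varepsilon^2/c_1)^{1/(2\nu)}\}$. If $r<1$ then $n\le2m$, and otherwise $n=O(1)$. In both cases, $O(m)$ balls of radius $r$ cover $X$.

Now use the features $e^{i\omega\cdot x}$ in $L^2$ of the spectral measure $\Lambda$. On a ball of radius $h\le1$, keep only the frequencies $|\omega|\le1/h$. Replace the features by their Taylor polynomials of degree $j-1$ about the center of the ball, where $j=\lfloor\nu\rfloor+1$. These approximations lie in a space of dimension $O(1)$, and their squared error is at most
$$\int_{|\omega|\le1/h}(|\omega|h)^{2j}\,d\Lambda+\Lambda(|\omega|>1/h)=O(h^{2\nu}).$$
Choose $h=\min\{r,c_2(\varepsilon/\rho)^{1/\nu}\}$ with $c_2$ small. Each ball of radius $r$ is covered by $O(\rho^{D/\nu})$ balls of radius $h$. Hence $\dim(X,\varepsilon/\rho)=O(m\rho^{D/\nu})$.

**Sums and maps.** This bound holds for all $X$ and $\varepsilon$, so it is unchanged by the maps $g_i$ and the weights $c_i$. The feature map of $k$ is the direct sum of those of its $N$ components.

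If $\dim(X,\varepsilon)\le m$ for $k$, the same holds for each component, by projection. Approximate each component to precision $\varepsilon/(\rho\sqrt N)$, and take the direct sum of the $N$ resulting subspaces. ∎
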